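\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\KL}{\mathcal{K}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\No}{N_{\wedge}}
\newcommand{\Nc}{N_{\triangle}}
\newcommand{\tth}{\widetilde{\theta}}

\title{A Short Proof of Separation for Adaptive Weights Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives an elementary proof of the separation theorem of Efimov, Adamyan and Spokoiny for Adaptive Weights Clustering (AWC): the test of ``no gap'' detects a hole of relative depth $\eps$ once $n\eps^{2}\geq C\log n$. The test statistic dominates the logarithm of a product of independent factors. The reciprocal of this product has an explicit mean, and Markov's inequality finishes the proof. The constants are explicit, and the preceding weights may be adaptive to an extent which the original argument does not allow. The same formula for the mean yields the lower bound and the propagation property. Two restrictions, on the density and on the preceding weights, are used in the original proof but are missing from the original statement. We keep both in a weaker form and show that neither can be deleted.
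\end{abstract}

\noindent\emph{AMS Subject Classification:} Primary 62H30. Secondary 62G10

\section{Introduction}

Nonparametric clustering looks for groups in a sample without a model for their number or shape. \emph{Density-based} methods take these groups to be the components of a level set of the density; see \cite{hartigan,dbscan,steinwart}. \emph{Adaptive Weights Clustering} (AWC), introduced by Efimov, Adamyan and Spokoiny \cite{EAS} following the propagation-separation approach of \cite{PS}, works with local tests. Two points are disconnected when the overlap of the balls around them holds too small a share of the data in their union.

The main theoretical result of \cite{EAS} is the sensitivity of this test. A hole in which the density drops by the factor $1-\eps$ is detected if $n\eps^{2}\geq C\log n$ (Theorem~3.3 there), while no method detects it consistently if $n\eps^{2}$ is bounded (Theorem~3.2 there). The proof of the upper bound goes through estimation of the gap coefficient. It conditions on the set of observations in the union of the balls and applies a deviation bound from \cite{PS}. It then bounds a Kullback--Leibler divergence from below, distinguishes cases by the position of the estimate, and uses an approximate triangle inequality for the root of the divergence, again from \cite{PS}. The closest later work is that of Besold and Spokoiny \cite{BS}, who obtain finite sample guarantees for data near a manifold. As explained in \cite[Section~1.3]{BS}, the result of \cite{EAS} concerns a piecewise constant density and a step before which no gap has been detected. The latter assumption is also made in \cite[Theorem~2]{BS}.

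Our proof does not estimate the gap coefficient. The test maximizes a likelihood ratio over all alternatives, so it rejects whenever the ratio at one fixed alternative is large. We take the alternative halfway between the null value and an upper bound for the true value. The reciprocal of this ratio has an exponentially small mean, which can be written down exactly.

The tools are classical. Applying Markov's inequality to a product is Chernoff's method \cite{chernoff}. The statistic was derived as a likelihood ratio already in \cite{EAS}. Its form as a maximum of products is familiar from \cite{HT} and from testing by betting; see \cite{WAR}, and \cite{forre} for the type II error of such products. The lower bound uses the standard second moment method \cite{IS}. What this note adds is the following.
\begin{enumerate}
\item The separation theorem is reduced to one algebraic identity and Markov's inequality. No deviation bound is imported, no inequality for the Kullback--Leibler divergence is needed, and the random number of points in the two balls is neither conditioned on nor controlled.
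\item The same lines give an explicit, dimension free bound. The preceding weights may be arbitrary inside the overlap, and also at a number of points of order $n\eps$ outside it.
\item The identity also gives the lower bound and the propagation property.
\end{enumerate}

Section~\ref{Sproc} recalls the procedure. Section~\ref{Sprop} states the results and compares their conditions with those of \cite{EAS}. Section~\ref{Sproofs} contains the proofs. The examples in the Appendix justify the conditions and are not used in any proof.

\section{Clustering with adaptive weights}
\label{Sproc}

Let $X_{1},\ldots,X_{n}$ be independent observations with a density $f$ supported on $V\subseteq\R^{p}$. We write $\B(x,h)$ for the closed Euclidean ball, $|A|$ for the volume of a set $A$, and $P(A)=\int_{A}f$. The procedure uses a threshold $\lambda\geq0$ and radii $0<h_{0}\leq\dots\leq h_{K}$ with $h_{k}<2h_{k-1}$. At step $k$ it produces binary weights $w_{ij}^{(k)}$.

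\subsection{The test of ``no gap''}

Fix a step $k\geq 1$ and a pair with $0<\|X_{i}-X_{j}\|\leq h_{k}$. We drop the indices $i,j,k$ where possible. The test uses the balls $\B_{i}=\B(X_{i},h_{k-1})$ and $\B_{j}=\B(X_{j},h_{k-1})$. Put
\[
O=\B_{i}\cap\B_{j},\qquad U=\B_{i}\cup\B_{j},\qquad
q=\frac{|O|}{|U|}\in(0,1),\qquad \mu=P(U).
\]
For $\mu>0$, the \emph{gap coefficient} is $\theta=P(O)/\mu$. The weighted masses of the overlap and of the rest of the union are
\[
\No=\sum_{l\neq i,j}w_{il}^{(k-1)}w_{jl}^{(k-1)},\qquad
\Nc=\sum_{l\neq i,j}\Bigl\{w_{il}^{(k-1)}\Ind(X_{l}\notin\B_{j})+w_{jl}^{(k-1)}\Ind(X_{l}\notin\B_{i})\Bigr\}.
\]
With $\tth=\No/(\No+\Nc)$ and $\KL(a,b)=a\log\frac{a}{b}+(1-a)\log\frac{1-a}{1-b}$, the statistic is
\begin{equation}
\label{Tdef}
T=(\No+\Nc)\,\KL(\tth,q)\,\bigl\{\Ind(\tth\leq q)-\Ind(\tth>q)\bigr\},
\end{equation}
and $T=0$ if both masses vanish. The new weight is
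\begin{equation}
\label{update}
w_{ij}^{(k)}=\Ind\bigl(\|X_{i}-X_{j}\|\leq h_{k}\bigr)\,\Ind(T\leq\lambda).
\end{equation}

\subsection{Adaptive and non-adaptive weights}

The weights $\Ind(\|X_{i}-X_{l}\|\leq h_{k-1})$ are called \emph{non-adaptive}. For them, $\No$ and $\Nc$ equal the counts
\[
S_{O}=\sum_{l\neq i,j}\Ind(X_{l}\in O),\qquad S_{C}=\sum_{l\neq i,j}\Ind(X_{l}\in U\setminus O).
\]
In general, let $M$ be the number of points $X_{l}\notin O$, $l\neq i,j$, for which $w_{il}^{(k-1)}$ or $w_{jl}^{(k-1)}$ differs from its non-adaptive value. Then
\begin{equation}
\label{counts}
\No\leq S_{O}+M,\qquad \Nc\geq S_{C}-M.
\end{equation}
In the situation analysed in \cite{EAS,BS} one has $M=0$.

\section{Properties of AWC}
\label{Sprop}

We state the three results in the order of \cite{EAS}. The main one is Theorem~\ref{Tsep}, which does not depend on the other two.

\subsection{Propagation}

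The first result says that AWC creates no artificial gap inside a region with a linear or concave density. Put $H_{0}=0$ and $H_{k}=h_{0}+\dots+h_{k-1}$.

\begin{theorem}
\label{Tprop}
Let $f$ be linear on $V$, or let $p=1$ and $f$ be concave on the interval $V$. Run \eqref{update} with deterministic radii, starting from $w_{ij}^{(0)}=\Ind(\|X_{i}-X_{j}\|\leq h_{0})$. With probability at least $1-Kn^{2}\ex^{-\lambda}$,
\[
w_{ij}^{(k)}=\Ind\bigl(\|X_{i}-X_{j}\|\leq h_{k}\bigr)
\]
for all $k\leq K$ and $i\neq j$ such that $\B(X_{i},H_{k})\cup\B(X_{j},H_{k})\subseteq V$.
\end{theorem}

For $K\leq n$ and $\lambda\geq4\log n$ this probability is at least $1-1/n$. Theorem~3.1 of \cite{EAS} does not exclude pairs near the boundary of $V$, but its conclusion can fail for them; see the Appendix.

\subsection{Separation across a hole}

Consider a hole $G\subset V$ with $\delta=|G|/|V|\in(0,1)$. The \emph{two-level density} of depth $\eps\in[0,1]$ equals a constant $f_{1}$ on $V\setminus G$ and $(1-\eps)f_{1}$ on $G$. Let $\E_{\eps}$ denote expectation for a sample from it. We begin with the lower bound.

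\begin{theorem}
\label{Tlow}
Every test $\phi=\phi(X_{1},\ldots,X_{n})\in[0,1]$ satisfies
\[
(\E_{\eps}\phi)^{2}\leq\exp\Bigl(\frac{\delta}{1-\delta}\,n\eps^{2}\Bigr)\,\E_{0}\phi .
\]
Hence, if $G$ is fixed and $n\eps_{n}^{2}$ is bounded, no sequence of tests consistently separates $\eps=0$ from $\eps=\eps_{n}$.
\end{theorem}

In the upper bound, as in \cite{EAS}, the points $X_{i},X_{j}$ and their balls are held fixed, and $w_{ij}^{(k)}$ is computed by \eqref{update}. Probability refers to the other $n-2$ observations. The preceding weights may depend on the whole sample in any way.

\begin{theorem}
\label{Tsep}
Let $G\subseteq O$ and $\delta=|G|/|U|$. Suppose that, for some $f_{1}>0$ and $0<\eps\leq1$,
\begin{equation}
\label{dens}
f\leq(1-\eps)f_{1}\ \text{ on }G,\qquad f\leq f_{1}\ \text{ on }O\setminus G,\qquad f\geq f_{1}\ \text{ on }U\setminus O.
\end{equation}
Put $\Delta=(1-q)\delta\eps$. Then for every $m\geq0$
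\begin{equation}
\label{main}
\P\bigl(w_{ij}^{(k)}=1,\ M\leq m\bigr)\leq\exp\bigl\{\lambda+m\eps-(n-2)\mu\Delta^{2}\bigr\}.
\end{equation}
In particular, let $U=V$, $|G|\geq|V|/3$ and $|O|\leq|V|/2$. If $n\geq4$, $\beta>0$,
\[
\lambda\leq C_{0}\log n\qquad\text{and}\qquad n\eps^{2}\geq144\,(C_{0}+\beta)\log n,
\]
then, outside an event of probability at most $n^{-\beta}$, AWC assigns $w_{ij}^{(k)}=0$ whenever $M\leq n\eps/144$.
\end{theorem}

The second part has the geometry and the rate of \cite[Theorem~3.3]{EAS}. The radius of the balls is written $h_{k}$ there, but the proof identifies them with the balls of the test by taking $q=|O|/|V|$. That proof also uses $\lambda\leq C_{0}\log n$. The bound \eqref{main} covers the relaxed geometry indicated after the original theorem as well: take for $G$ the part of the hole inside the overlap.

Two conditions need comment, since they occur in the original proof but not in the original statement. With either of them deleted the statement is false, as the Appendix shows.

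\paragraph{The density.}
The statement in \cite{EAS} puts no upper bound on $f$ in $O\setminus G$, and its proof treats the two-level density. Condition \eqref{dens} includes that density and many others.

\paragraph{The preceding weights.}
The proof in \cite{EAS} takes these weights to be non-adaptive and regards this as the worst case. Theorem~\ref{Tsep} includes that case, since then $M=0$. It also permits any changes inside the overlap and changes at up to $n\eps/144$ points outside it. We do not claim that the earlier steps always keep $M$ this small.

\section{Proofs}
\label{Sproofs}

All three proofs rest on the next lemma. For $0\leq t\leq q$ consider the likelihood ratio
\[
R_{t}(x,y)=\Bigl(\frac{t}{q}\Bigr)^{x}\Bigl(\frac{1-t}{1-q}\Bigr)^{y},\qquad 0^{0}=1.
\]
It is non-increasing in $x$ and non-decreasing in $y$.

\begin{lemma}
\label{L}
If $T\leq\lambda$, then $R_{t}(\No,\Nc)\leq\ex^{\lambda}$ for all $t\in[0,q]$. Also, for $\theta,a\in[0,1]$ and $b\in(0,1)$,
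\begin{equation}
\label{id}
\theta\,\frac{a}{b}+(1-\theta)\,\frac{1-a}{1-b}=1+\frac{(a-b)(\theta-b)}{b(1-b)}.
\end{equation}
\end{lemma}

\begin{proof}
If both masses vanish, the ratio equals $1$. Otherwise $t^{\No}(1-t)^{\Nc}$ increases up to $t=\tth$ and decreases afterwards. So the maximum of $R_{t}(\No,\Nc)$ over $[0,q]$ is $R_{\tth}(\No,\Nc)=\ex^{T}$ if $\tth\leq q$, and $R_{q}(\No,\Nc)=1$ if $\tth>q$. The two sides of \eqref{id} are affine in $\theta$, have the same slope, and equal $1$ at $\theta=b$.
\end{proof}

\paragraph{Proof of Theorem~\ref{Tprop}.}
Condition on a pair $X_{i},X_{j}$ tested at step $k$ with $U\subseteq V$. Let $T^{\circ}$ be the statistic \eqref{Tdef} computed from $S_{O},S_{C}$. We claim that $\P(T^{\circ}>\lambda)\leq\ex^{-\lambda}$. This is trivial if $\mu=0$, so let $\mu>0$.

The sets $O$ and $U$ are symmetric about $c=(X_{i}+X_{j})/2$. Their masses are therefore unchanged when $f(c+u)$ is replaced by $\{f(c+u)+f(c-u)\}/2$. In the linear case this function is constant. In the concave case it is non-increasing in $|u|$, and $O\subset U$ are concentric intervals. In both cases $\theta\geq q$.

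Given $N=S_{O}+S_{C}$, the count $S_{O}$ is binomial with parameters $N,\theta$. Let $s$ be its largest value for which $T^{\circ}>\lambda$; if there is none, there is nothing to prove. Then $t=s/N<q$, and $T^{\circ}>\lambda$ implies
\[
R_{t}(S_{O},S_{C})\geq R_{t}(s,N-s)>\ex^{\lambda}.
\]
The left side is a product of $N$ independent factors, each of mean at most $1$ by \eqref{id} with $(a,b)=(t,q)$. Markov's inequality gives the claim.

Thus, with probability at least $1-Kn^{2}\ex^{-\lambda}$, we have $T^{\circ}\leq\lambda$ for all tested pairs and steps with $U\subseteq V$. On this event use induction on $k$, the case $k=0$ being the initialization. Let $i,j$ be a tested pair satisfying the condition of the theorem at step $k$, so that $U\subseteq V$. If $X_{l}\in\B_{i}$, then $\B(X_{l},H_{k-1})\subseteq\B(X_{i},H_{k})\subseteq V$, and $w_{il}^{(k-1)}=1$ by induction. If $X_{l}\notin\B_{i}$, this weight is $0$ by definition. The same holds for $j$. Hence $T=T^{\circ}\leq\lambda$. \qed

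\paragraph{Proof of Theorem~\ref{Tlow}.}
At depth $\eps$ the hole has mass $\pi=\delta(1-\eps)/(1-\delta\eps)$, so $0\leq\delta-\pi\leq\delta\eps$. The likelihood ratio $Z$ with respect to the uniform sample has a factor $\pi/\delta$ for each point in $G$ and $(1-\pi)/(1-\delta)$ for each other point. By \eqref{id} with $\theta=a=\pi$ and $b=\delta$,
\[
\E_{0}Z^{2}=\Bigl(1+\frac{(\delta-\pi)^{2}}{\delta(1-\delta)}\Bigr)^{n}\leq\exp\Bigl(\frac{\delta}{1-\delta}\,n\eps^{2}\Bigr).
\]
The Cauchy--Schwarz inequality gives $(\E_{\eps}\phi)^{2}=(\E_{0}Z\phi)^{2}\leq\E_{0}Z^{2}\cdot\E_{0}\phi$. For bounded $n\eps_{n}^{2}$, a level tending to zero thus forces the power to tend to zero. \qed

\paragraph{Proof of Theorem~\ref{Tsep}.}
By \eqref{dens}, $P(O)\leq f_{1}|U|(q-\delta\eps)$ and $P(U\setminus O)\geq f_{1}|U|(1-q)$. Therefore
\[
\theta\leq\frac{q-\delta\eps}{1-\delta\eps}=q-\frac{\Delta}{1-\delta\eps}\leq q-\Delta .
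\]
Take the midpoint $t=q-\Delta/2$. Since $\delta\leq q$, we have $t\geq q/2$.

The variable $Y=1/R_{t}(S_{O},S_{C})$ is a product of $n-2$ independent factors. The factor of $X_{l}$ is $q/t$ on $O$, $(1-q)/(1-t)$ on $U\setminus O$, and $1$ outside $U$. By \eqref{id} with $(a,b)=(q,t)$, and since $t(1-t)\leq1/4$,
\[
\E Y=\Bigl(1-\mu\,\frac{(q-t)(t-\theta)}{t(1-t)}\Bigr)^{n-2}\leq(1-\mu\Delta^{2})^{n-2}\leq\ex^{-(n-2)\mu\Delta^{2}}.
\]
If $w_{ij}^{(k)}=1$, then $T\leq\lambda$, and Lemma~\ref{L} and \eqref{counts} give
\[
\ex^{\lambda}\geq R_{t}(S_{O}+M,\,S_{C}-M)=\frac{1}{\kappa^{M}Y},
\qquad\text{where}\quad
\kappa=\frac{q(1-t)}{t(1-q)}=1+\frac{\delta\eps}{2t}\leq\ex^{\eps}.
\]
So the event in \eqref{main} implies $Y\geq\ex^{-\lambda-m\eps}$, and Markov's inequality proves \eqref{main}.

In the particular case, $\mu=1$, $\Delta\geq\eps/6$ and $n-2\geq n/2$. With $m=n\eps/144$, the exponent in \eqref{main} is at most $\lambda-n\eps^{2}/144\leq-\beta\log n$. \qed

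\section{Conclusion}

The sensitivity of the test of ``no gap'' follows from evaluating its likelihood ratio at a single alternative. The exceptional event depends only on the counts $S_{O}$ and $S_{C}$, so one event serves all choices of the earlier radii and weights with $M\leq m$. The shape of the balls plays no role in the separation proof, which therefore applies to other distances as well. Like \cite{EAS,BS}, this note does not describe how the weights evolve after many connections have been cut.

\appendix

\section{Examples on the role of the conditions}

The first two examples share their geometry. We use a consequence of the parallelogram law: the intersection of two balls of radius $r$ with centers at distance $d$ lies in a ball of radius $(r^{2}-d^{2}/4)^{1/2}$.

Let $p\geq3$, $h_{k-1}=1$, $X_{j}=-X_{i}=(d/2,0,\ldots,0)$ and $V=U$. Choose $d$ so that $q=1/2$. Then
\[
2/3=|O|/|\B_{i}|\leq(1-d^{2}/4)^{p/2}.
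\]
Hence $d<1$, and $d\to0$ as $p\to\infty$. Write $x=(x_{1},x')$ and remove two thin channels from the overlap:
\[
G=O\setminus\{x\colon|x_{1}|>d/4,\ \|x'\|<\eta\}.
\]
For small $\eta>0$ we have $|G|\geq|V|/3$ and $|O\setminus G|>0$. The set $V\setminus G$ has two components, one containing $X_{i}$ and the other $X_{j}$. Thus all geometric conditions of \cite[Theorem~3.3]{EAS} hold.

\paragraph{The density needs an upper bound on $O\setminus G$.}
Spread the mass $n^{-2}$ uniformly over $V\setminus O$ and call the resulting level $f_{1}$. Spread the remaining mass uniformly over $O\setminus G$. Then $f=0$ on $G$ and $f\geq f_{1}$ on $V\setminus G$, so the density condition printed in \cite{EAS} holds with $\eps=1$. With probability at least $1-1/n$, all observations lie in $O$. In that case $M=0$ and $\Nc=0$, whatever the preceding weights are. Hence $T\leq0$ and $w_{ij}^{(k)}=1$.

\paragraph{The preceding weights need a restriction.}
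Take the two-level density with any $\eps\in(0,1]$, and let $p=\lfloor\sqrt{n}\rfloor$. We use the default initialization of \cite[Section~2.2]{EAS}. For each point $X_{l}$, let $r_{l}$ be the first radius of the sequence at which its ball holds at least $2p+2$ neighbors. The initial weight of a pair $l,l'$ is $\Ind(\|X_{l}-X_{l'}\|\leq\max\{r_{l},r_{l'}\})$. It is not updated until the radius of the test reaches $\max\{r_{l},r_{l'}\}$.

For large $n$ we have $d\leq0.05$, so $V\subseteq\B(X_{i},1.05)\cap\B(X_{j},1.05)$. Since $f\leq2/|V|$, any ball of radius $0.95$ has mass at most $2\cdot0.95^{p}$. If $\|x-X_{i}\|>0.95$, then $V\cap\B(x,1.05)$ lies in such a ball, because $1.05^{2}-0.95^{2}/4<0.95^{2}$. So with probability at least $1-2n^{2}\,0.95^{p}\to1$, the points $X_{l}$, $l\neq i,j$, are at mutual distances greater than $1.05$.

On this event $r_{l}>1.05$ for all $l\neq i,j$. The weights $w_{il}$ and $w_{jl}$ therefore start at $1$ and are not updated before step $k$, however the earlier radii are chosen. Hence $\No=n-2\geq\Nc$ and $\tth\geq1/2=q$. This gives $w_{ij}^{(k)}=1$, even for $\eps=1$.

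The example uses a growing dimension, which \cite{EAS} allows. It does not decide whether the restriction on $M$ can be removed in a fixed dimension for suitable radii.

\paragraph{Propagation can fail at the boundary.}
Let $f(x)=2x$ on $[0,1]$, $h_{0}=0.25$ and $h_{1}=0.26$, with non-adaptive initial weights. Let $X_{i}$ and $X_{j}$ be the observations nearest to $0$ and to $1/4$. At step $1$ we have $q\to1/3$, $P(O)\to1/16$ and $\mu\to1/4$ almost surely. By the Glivenko--Cantelli theorem, $T/n\to\KL(1/4,1/3)/4>0$. So $w_{ij}^{(1)}=0$ for all large $n$ if $\lambda=o(n)$, although $f$ is linear on its support.

\end{document}
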